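# The Smallest Attainable Portfolio Variance with Anchor Information and a Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvector shrinkage improves a minimum variance portfolio estimated from a few observations of many assets. The multi anchor point shrinkage (MAPS) of Gurdogan and Kercheval improves it further when something is known about the betas. How good can such a portfolio be if any method is allowed?

We answer this question, with the exact constant, for a model with any fixed number of factors, unknown and unequal specific variances, and arbitrary side information about each asset. When the sample size is fixed and the number $p$ of assets grows, the locally minimax true variance is asymptotic to $\mathcal V/p$, where $\mathcal V$ is the value of an explicit variational problem. The specific returns need not be Gaussian. When they are, a data-driven portfolio attains the bound.

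The bound settles the status of the existing methods. Without side information, the Goldberg–Papanicolaou–Shkolnik portfolio is optimal among distribution-free rules at every spherical noise density. MAPS with sector anchors is in general not optimal, and a Gaussian assumption can be worth an arbitrarily large factor. With rank order information MAPS is exactly optimal, although its scaled tracking error does not vanish.

**Contents.** 1. Introduction. 2. Main Theorems. 3. Tracking Error. 4. Two Examples. 5. Proofs of the Main Theorems. 6. Supplemental Proofs.

## 1 Introduction

A manager who holds hundreds of stocks can usually rely on only a short history of their returns. The corresponding asymptotic regime, in which the number $p$ of assets grows while the number $n$ of observations stays fixed, is called HL; see [Hall et al., 2005]. This paper determines how well the minimum variance portfolio of [Markowitz, 1952] can be estimated in that regime.

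[Goldberg et al., 2022] found that a portfolio built from the leading sample eigenvector keeps a market exposure that does not diversify away. Their GPS estimator removes it by shrinking the eigenvector toward the constant vector. [Gurdogan and Kercheval, 2021] replaced that vector by a subspace spanned by anchor points, which can encode sectors, a ranking of the betas, or an earlier estimate. They proved that informative anchors reduce the $\ell_2$ error of the eigenvector, and gave numerical evidence that the tracking error falls as well.

Later work connected these methods with James–Stein estimation [Shkolnik, 2022; Goldberg and Kercheval, 2023]. They have been extended to several constraints [Goldberg et al., 2025], several factors [Gurdogan and Shkolnik, 2024; Yoon and Jung, 2025], and proportional asymptotics [Seong et al., 2026]. [Bernstein et al., 2026] describe the error of the uncorrected eigenvectors. Central limit theorems for the GPS estimator, due to Lee and Shkolnik, are reported in [Gurdogan and Shkolnik, 2024, Section 1.3].

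These results concern particular estimators. They do not say how far the resulting portfolios are from the best possible, or what a given piece of side information is worth.

### 1.1 Mathematical setting and background

Fix integers $1\le k<n$. The $p\times n$ matrix of returns and the true covariance matrix are
$$R=\beta X^T+Z,\qquad \Sigma=\beta\,\Omega\,\beta^T+\operatorname{diag}(\delta_1^2,\dots,\delta_p^2).$$
Here $\beta\in\mathbb R^{p\times k}$ holds the loadings, $X\in\mathbb R^{n\times k}$ holds the unobserved factor returns, and $\Omega$ is their positive definite covariance matrix. We condition on $X$ and assume that it has rank $k$. The returns of asset $i$ are then
$$r_i=\theta_i+z_i\in\mathbb R^n,\qquad \theta_i=X\beta_i\in\mathcal X,$$
where $\mathcal X$ is the unknown column space of $X$. Let $\Pi$ be the orthogonal projection onto $\mathcal X$.

Write $\Omega=X^TWX$ with $W$ a positive definite $n\times n$ matrix, and put $|x|_W^2=x^TWx$. A portfolio $w$ has true variance
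$$w^T\Sigma w=\sum_i\delta_i^2w_i^2+\Big|\sum_iw_i\theta_i\Big|_W^2. \tag{1}$$
Given $X$, the law of the data does not involve $\Omega$, so we treat $W$ as a fixed part of the loss function. The choice $W=I/n$ sets $\Omega$ equal to the realized second moment of the factors. Put
$$\omega=\operatorname{tr}(W\Pi)=\operatorname{tr}\big(\Omega(X^TX)^{-1}\big).$$
For one factor with variance $\sigma^2$ we take $W=\omega I$, where $\omega=\sigma^2/|X|^2$.

The first term of (1) is at least of order $1/p$. The second has that order only if the factor exposure is cancelled to within $p^{-1/2}$, which even a consistent eigenvector does not guarantee. Good weights must therefore be small, and their exposure must be accurately measurable from the same data that produced them.

### 1.2 Our contributions

In Theorem 2.1 we find the exact local minimax value of (1) over all portfolio rules. The answer depends on how many moments of the specific returns are assumed to be isotropic. Two moments correspond to the distribution-free setting of [Gurdogan and Kercheval, 2021]. Each further moment allows the weights one more polynomial degree in the asset's own returns.

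In Theorem 2.3 we construct a data-driven portfolio that attains the bound at every law with Gaussian noise. In effect, its anchor points are nonlinear functions of the current returns.

Theorem 2.4 compares the GPS and MAPS portfolios with the bound. Theorems 3.1 and 3.2 give the smallest attainable tracking error and show that MAPS with rank order information attains it.

Several ingredients are borrowed. Estimating a sum that involves latent variables by an unbiased observable counterpart is the $u,v$ method of [Robbins, 1988]. The closest statistical antecedent is [Zhang, 2005], which proves information bounds for a *prescribed* sum of this kind. Here the weights are themselves chosen, as arbitrary functions of the whole data set.

The unbiasedness identities go back to [Stein, 1981] and [Stefanski, 1989]; see [Cellier et al., 1989] for spherical noise and [Bonhomme, 2012] for short panels. Our lower bound adapts the van Trees method [Gill and Levit, 1995] to moment restrictions of the kind studied by [Chamberlain, 1987]. The estimator of $\mathcal X$ is that of [Connor and Korajczyk, 1986]. Stein corrections in linear optimization appear in [Gupta and Rusmevichientong, 2021], and nonlinear eigenvector estimates in [Zhong et al., 2022].

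Sections 2 and 3 state the results, and Section 4 evaluates two examples. Section 5 proves the theorems of Section 2 from three propositions, which are proved in Section 6.

## 2 Main Theorems

### 2.1 Assumptions and Definitions

Along with $r_i$ we observe side information $a_i\in[0,1]^q$. After a change of variables this can be any finite list of characteristics, such as a sector label or the asset's returns in an earlier period with different betas. Call $\zeta=(a,\theta,\delta)$ the *type* of an asset. Let $j\in\{2,3,\dots,\infty\}$.

**A1.** (Sampling) The pairs $(\zeta_i,z_i)$, $i\le p$, are independent with a common law $P$.

**A2.** (Regularity of types) For some $K$ we have $|\theta|\le K$ and $1/K\le\delta\le K$. The vector $\theta$ lies in a $k$-dimensional subspace $\mathcal X$, and $\operatorname{Cov}(\theta)$ has rank $k$.

**A3.** (Regularity of noise) $E[z\mid\zeta]=0$ and $E[zz^T\mid\zeta]=\delta^2I$. Each conditional moment $E[|z|^l\mid\zeta]$ is bounded.

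**A4.** (Isotropy of order $j$) Given $\zeta$, the moments of $z$ of order at most $j$ are unchanged by orthogonal transformations of $z$.

Let $\mathcal M_j$ be the class of these laws. For $j=2$, A4 follows from A3. For $j=3$ it says that third moments vanish. We call $P$ *spherical* or *Gaussian* if the conditional law of $z$ is so. Such laws belong to every $\mathcal M_j$. The joint law of $a$, $\theta$ and $\delta$ is otherwise arbitrary.

We write $P_p\to P$ for weak convergence with the bounds in A2 and A3 uniform in $p$. A bar denotes an average over the $p$ assets.

A *rule* assigns, for each $p$, weights with $\sum_iw_i=1$ as a measurable function of $(a_i,r_i)_{i\le p}$. Its risk and its *local risk* at $P$ are
$$\mathcal R_p(w,P)=E_P[p\,w^T\Sigma w],\qquad \mathcal R^j(w,P)=\sup_{P_p\to P\text{ in }\mathcal M_j}\ \limsup_{p\to\infty}\mathcal R_p(w,P_p).$$
Every explicit rule below, including GPS and MAPS, is replaced by equal weights if it is undefined or has $|w|>1$.

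**Definition 2.1.** A *Stein pair of order $j$* consists of a real function $f(a,r)$ and an $\mathcal X$-valued function $v(a,r)$ with the following properties. Both are polynomials in $r$ of degree at most $j$, with coefficients continuous in $a$. For every $a$ and every $\theta\in\mathcal X$, the function
$$e=\theta f(a,r)-v(a,r)$$
averages to zero over each sphere centered at $r=\theta$.

The pair is *admissible* at $P$ if
$$Ef=1,\qquad E[\theta f]=0,\qquad E[\partial_{B\theta}\,e]=0\ \text{ for all linear }B:\mathcal X\to\mathcal X^\perp, \tag{2}$$
where $\partial_{B\theta}$ is the derivative in $r$ along $B\theta$.

By A4, a Stein pair has $E[e\mid\zeta]=0$. Thus $\bar v$ is an unbiased estimate of the exposure of the weights $f(a_i,r_i)/p$. The conditions in (2) ask for full investment, factor neutrality, and insensitivity to a small error in $\mathcal X$.

### 2.2 The smallest attainable variance

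Define
$$Q_P(f,v)=E\big[\delta^2f^2+|\theta f-v|_W^2\big],\qquad \mathcal V_j(P)=\inf Q_P(f,v), \tag{3}$$
where the infimum is over the admissible Stein pairs of order $j$.

**Theorem 2.1.** *Suppose either that $j<\infty$, $P\in\mathcal M_j$ and $z$ has a conditional density given $\zeta$, or that $j=\infty$ and $P$ is Gaussian. Then*
$$\inf_w\mathcal R^j(w,P)=\mathcal V_j(P)<\infty .$$
*Moreover, for every rule $w$ there is a sequence $P_p\to P$ in $\mathcal M_j$, Gaussian if $j=\infty$, such that $\liminf_p\mathcal R_p(w,P_p)\ge\mathcal V_j(P)$.*

Theorem 2.1 says that no use of the returns and the side information, whether or not it passes through a covariance estimate, can guarantee a variance below $\mathcal V_j/p$ near $P$. The first term in (3) is specific risk. The second is the cost of measuring the portfolio's own exposure.

For spherical laws the problem simplifies. Put
$$m=n-k,\qquad y=\Pi r,\qquad u=r-y,\qquad s=|u|^2 .$$
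Let $\mathcal F_j$ be the polynomials $f(a,y,s)$ in $(y,s)$ with coefficients continuous in $a$ and degree at most $j-1$, counting $s$ as degree two. Define $T$, linear over functions of $(a,y)$, and $D$ by
$$Ts^l=\frac{s^{l+1}}{m+2l},\qquad Df=yf-\Pi\nabla_yTf .$$
Abbreviate $Q_P(f)=Q_P(f,Df)$.

**Lemma 2.2.** *(a) For $f\in\mathcal F_j$, $(f,Df)$ is a Stein pair of order $j$. Under Gaussian noise, $E[Tf\mid\zeta]=\delta^2E[f\mid\zeta]$.*

*(b) If $P$ is spherical, these pairs satisfy the third condition in (2), and*
$$\mathcal V_j(P)=\inf\{Q_P(f):\ f\in\mathcal F_j,\ Ef=1,\ E[\theta f]=0\}. \tag{4}$$

For $j=2$ the weights in (4) are affine in $y$, with intercept and slope depending on $a$. Among all distribution-free rules, linear shrinkage is therefore optimal at spherical noise densities. Nonlinear terms, including any use of the residual sum of squares $s$ as a signal, help there only under stronger assumptions.

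### 2.3 A data-driven efficient portfolio

Let $\hat\Pi$ project onto the $k$ leading eigenvectors of $R^TR$, and compute $y$, $s$ and $D$ with $\hat\Pi$ in place of $\Pi$. List the monomials in $(a,y,s)$ that belong to $\mathcal F_j$ as $f_1,f_2,\dots$, beginning with $1$ and the $n$ coordinates of $y$. For $N>n$ and $c\in\mathbb R^N$ put $f_c=\sum_{l\le N}c_lf_l$.

With $D_t$ the $t$th coordinate of $D$, define
$$\mathcal Q(f)=T(f^2)+\sum_{t,t'}W_{tt'}\big[D_tf\,D_{t'}f-2D_t(fD_{t'}f)+D_tD_{t'}(f^2)\big].$$
By Lemma 2.2(a), $E\,\mathcal Q(f)=Q_P(f)$ when $P$ is Gaussian and the true $\Pi$ is used. Let $\hat A$ be the positive part of the symmetric matrix of the quadratic form $c\mapsto\overline{\mathcal Q(f_c)}$. Solve
$$\hat c=\arg\min\big\{c^T\hat Ac+|c|^2/N:\ \overline{f_c}=1,\ \overline{Df_c}=0\big\}. \tag{5}$$
The portfolio $\hat w_N$ has weights $f_{\hat c}(a_i,y_i,s_i)/p$. Its variance forecast is $\hat V^2=\hat c^T\hat A\hat c/p$.

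**Theorem 2.3.** *Let $2\le j\le\infty$.*

*(a) For every $P\in\mathcal M_j$, $\mathcal R^j(\hat w_N,P)<\infty$.*

*(b) If $P$ is Gaussian, then $\lim_{N\to\infty}\mathcal R^j(\hat w_N,P)=\mathcal V_j(P)$. For each $N$, the ratio $\hat w_N^T\Sigma\hat w_N/\hat V^2$ has a limit law with mean one.*

*(c) There is one deterministic sequence $N_p\to\infty$ such that $\limsup_p\mathcal R_p(\hat w_{N_p},P_p)\le\mathcal V_j(P)$ for all Gaussian $P_p\to P$.*

*(d) Suppose (5) is computed with a guess $W_0$, where $t_1W_0\preceq W\preceq t_2W_0$ and $0<t_1\le1\le t_2$. Then the limit in (b) is at most $\frac{(t_1+t_2)^2}{4t_1t_2}\mathcal V_j(P)$.*

Theorems 2.1 and 2.3(c) say that, with $j=\infty$, a single portfolio is locally minimax throughout the Gaussian model. It does not need to know the law of the betas, the specific variances, or their relation to the side information. By (d), misjudging the market variance by a factor of two in a one-factor model costs at most a factor $9/8$.

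At non-Gaussian laws, the rules that establish the upper bound in Theorem 2.1 depend on $P$. We do not claim that one rule is optimal at all such laws.

### 2.4 The GPS and MAPS portfolios

Let $k=1$. We regard $\theta$ and $y$ as scalar coordinates along $\phi=X/|X|$ and put $\mu=E\theta$. In the sample, let $\hat\phi$ be the leading right singular vector of $R$, so that $y=R\hat\phi$ is a multiple of the PCA eigenvector. Put $\hat\delta^2=\bar s/(n-1)$.

Let $L\subset\mathbb R^p$ be an anchor subspace containing the constant vectors, and let a subscript $L$ denote projection onto it. The MAPS eigenvector of [Gurdogan and Kercheval, 2021] is proportional to
$$b=y_L+\hat\kappa(y-y_L),\qquad \hat\kappa=1-\hat\delta^2\big/\,\overline{(y-y_L)^2}.$$
GPS is the case in which $L$ contains only the constants. With their eigenvalue estimates, the scaled weights $x_i=pw_i$ are
$$x_i=1-\hat\gamma(b_i-\bar b),\qquad \hat\gamma=\frac{\bar b}{(1+\hat\epsilon)\overline{b^2}-\bar b^2},\qquad \hat\epsilon=\frac{n\hat\delta^2}{p(\overline{y^2}-\hat\delta^2)}.$$
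Since $\bar b=\bar y$ and $\overline{by}-\overline{b^2}=\hat\kappa\hat\delta^2$, we have
$$\overline{xy}+\hat\gamma\hat\kappa\hat\delta^2=\hat\gamma\,\hat\epsilon\,\overline{b^2}. \tag{6}$$
The right side has order $1/p$, so (6) is the second constraint of (5) up to that order.

**Theorem 2.4.** *Let $k=1$ and $\mu\ne0$, and put $\lambda=\frac{\omega}{1+\omega}\cdot\frac{n+1}{n-1}$.*

*(a) If $P$ is spherical and $a$ is constant under $P$, then $\mathcal R^2(w_{GPS},P)=\mathcal V_2(P)$.*

*(b) Let $P$ be Gaussian with constant $\delta$, and let $a$ label finitely many sectors. Put $\mu_a=E[\theta\mid a]$, $d_a=\operatorname{Var}(\theta\mid a)$, $d=Ed_a$ and $\kappa=d/(d+\delta^2)$. Then*
$$\mathcal V_2(P)=(1+\omega)\delta^2\Big(1+\frac{\mu^2}{H}\Big),\qquad H=\operatorname{Var}(\mu_a)+E\,\frac{d_a^2}{d_a+(1+\lambda)\delta^2}.$$
*MAPS with the sector indicators as anchors has local risk*
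$$(1+\omega)\delta^2\Big(1+\frac{\mu^2}{H_L}+\frac{\lambda\delta^2\mu^2\kappa^2}{H_L^2}\Big),\qquad H_L=\operatorname{Var}(\mu_a)+\kappa d .$$
*The two agree if and only if $d=0$, or both $\mu_a$ and $d_a$ are constant.*

*(c) If $P$ is Gaussian and both $a$ and $\delta$ are constant, then $\mathcal V_\infty(P)<\mathcal V_2(P)$.*

In (b) the indicators are extended to a continuous partition of unity on $[0,1]^q$. The optimal rule keeps the fraction $d_a/(d_a+(1+\lambda)\delta^2)$ of each deviation from the sector mean. The best linear estimate of beta keeps $d_a/(d_a+\delta^2)$. Thus minimizing the $\ell_2$ error of beta does not, in general, minimize portfolio variance.

## 3 Tracking Error

Let $w_*$ be the true minimum variance portfolio. Since $\Sigma w_*$ is a constant vector, the squared tracking error of a fully invested $w$ is
$$\mathcal T^2(w)=(w-w_*)^T\Sigma(w-w_*)=w^T\Sigma w-w_*^T\Sigma w_* .$$
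Define $V_*(P)$ by $1/V_*=\min_\gamma E[(1-\gamma^T\theta)^2/\delta^2]$.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, the local minimax value of $E[p\mathcal T^2]$ is $\mathcal V_j(P)-V_*(P)$. If $P$ is Gaussian, this is at least $\omega V_*(P)$, whatever the side information.*

For independent Gaussian factor returns and $n>k+1$, the mean of $\omega$ is $k/(n-k-1)$.

*Proof.* By the Woodbury identity,
$$\frac1{p\,w_*^T\Sigma w_*}=\min_{\gamma\in\mathbb R^n}\Big\{\overline{(1-\gamma^T\theta)^2/\delta^2}+\gamma^TW^{-1}\gamma/p\Big\}.$$
Along any $P_p\to P$, the variable $p\,w_*^T\Sigma w_*$ therefore tends to $V_*$ in probability. It is always $O(p)$, and it is bounded outside an event of exponentially small probability. Hence it converges in mean, and the first claim follows from Theorem 2.1.

For the second claim take $f$ feasible in (4) and put $f^\circ=E[f\mid\zeta]$. Differentiating the Gaussian identity $E[e\mid\zeta]=0$ in $\theta$ gives
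$$E[e(y-\theta)^T\mid\zeta]=-\delta^2f^\circ\,\Pi .$$
So $e+f^\circ(y-\theta)$ is conditionally uncorrelated with $y-\theta$, and $E[|e|_W^2\mid\zeta]\ge\omega\delta^2(f^\circ)^2$. Thus $Q_P(f)\ge(1+\omega)E[\delta^2(f^\circ)^2]$. Since $E[f^\circ(1-\gamma^T\theta)]=1$ for every $\gamma$, Cauchy–Schwarz gives $E[\delta^2(f^\circ)^2]\ge V_*$. ∎

An exact ranking of the betas is not of the form A1, so we treat it separately. As in [Gurdogan and Kercheval, 2021], use the betas to divide the assets into $J_p$ groups that are consecutive in rank, each of size at most $Mp/J_p$ for a fixed $M$. Let $L$ be spanned by the group indicators. Assume $J_p\to\infty$ and $J_p=o(\sqrt p)$; their square root domination condition implies the latter.

**Theorem 3.2.** *Let $k=1$, and consider Gaussian laws with constant $\delta$.*

*(a) For every rule, even one that is given the complete ranking of the betas, there is a sequence $P_p\to P$ of such laws with $\liminf_pE[p\mathcal T^2]\ge\omega V_*$.*

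*(b) Along every such sequence, the MAPS portfolio determined by $L$ satisfies*
$$p\mathcal T^2\Rightarrow\omega V_*\chi_1^2,\qquad E[p\mathcal T^2]\to\omega V_* .$$

Gurdogan and Kercheval showed that this MAPS eigenvector is consistent. Theorem 3.2 says that its portfolio still has a tracking error of the same order as the minimum volatility, and that no method can reduce it.

*Proof.* Put $f_*(\theta)=1-\mu(\theta-\mu)/\operatorname{Var}\theta=c_0+c_1\theta$. Then $Ef_*=1$, $E[\theta f_*]=0$ and $V_*=\delta^2Ef_*^2=\delta^2c_0$.

(a) Let $\pi$ be a smooth density supported in the unit ball of $\mathbb R^k$, with finite Fisher information, and put
$$\pi_p(h)=p^{k/4}\pi(p^{1/4}h). \tag{7}$$
Its Fisher information is $O(\sqrt p)$. Draw $\theta_i^0$ from $P$, draw $h$ from $\pi_p$, and set $\theta_i=\theta_i^0+hf_i$ with $f_i=f_*(\theta_i^0)$. For large $p$ this does not change the ranking, so we may reveal all the $\theta_i^0$ to the rule. It suffices to consider a subsequence on which the Bayes risk is bounded.

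Write $x_i=pw_i$, $S=p^{-1/2}\sum_ix_i\theta_i$ and $\tau=\overline{xf}$. From $\bar x=1$ we get $(1+c_1h)\tau=c_0+c_1S/\sqrt p$, so $E\tau\to c_0$. The score for $h$ is
$$\Lambda=\frac{\pi_p'(h)}{\pi_p(h)}+\delta^{-2}\sum_if_i\,\phi^Tz_i .$$
We have $E\Lambda^2/p\to c_0/\delta^2$, and integration by parts in $h$ gives $E[S\Lambda]=-\sqrt p\,E\tau$. By Cauchy–Schwarz,
$$\liminf ES^2\ge\delta^2c_0,\qquad \liminf E\,\overline{x^2}\ge\lim\frac{(E\tau)^2}{c_0}=c_0 .$$
The Bayes risk $E[\delta^2\overline{x^2}+\omega S^2]$ is thus at least $(1+\omega)V_*-o(1)$. Choose $h_p$ at which the risk is at least the Bayes risk.

(b) Write $y=c\,\theta+\xi$, where $c=\phi^T\hat\phi$ and $\xi=Z\hat\phi$. Choose the sign of $\hat\phi$ so that $c\to1$. Boundedness and ordering of the betas give $\overline{(\theta-\theta_L)^2}\le4K^2M/J_p$.

Since $L$ is independent of $Z$, $\overline{\xi_L^2}$ is at most a variable distributed as $\delta^2\chi^2_{nJ_p}/p$. Both $\overline{\xi^2}$ and $\hat\delta^2$ equal $\delta^2+O_P(p^{-1/2})$. It follows that $\hat\kappa\to0$, $\hat\gamma\to\mu/\operatorname{Var}\theta$ and $\delta^2\overline{x^2}\to V_*$ in probability.

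Put $x^0=1+\hat\gamma\bar b-\hat\gamma c\,((1-\hat\kappa)\theta_L+\hat\kappa\theta)$. By (6),
$$c\,\overline{x\theta}=-\overline{x^0\xi}+\hat\gamma(1-\hat\kappa)\overline{\xi_L^2}+\hat\gamma\hat\kappa(\overline{\xi^2}-\hat\delta^2)+\hat\gamma\hat\epsilon\,\overline{b^2}.$$
The last three terms are $o_P(p^{-1/2})$. The vector $x^0$ is a combination, with convergent coefficients, of three vectors independent of $Z$. Hence
$$\sqrt p\;\overline{x^0\xi}=p^{-1/2}\sum_if_*(\theta_i)\phi^Tz_i+o_P(1)\Rightarrow N(0,V_*).$$
This proves the limit law.

Outside an event of probability $O(p^{-3})$, the quantities $\hat\gamma$, $\hat\kappa$, $1/c$, $p\hat\epsilon$ and $\overline{b^2}$ are bounded. There $\sqrt p$ times each term in the expansion has bounded moments of all orders. On the exceptional event the loss is $O(p^2)$, because $|w|\le1$. So the means converge. ∎

## 4 Two Examples

Both examples are analytic; no simulations were run.

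### 4.1 A market model

Take $n=24$, $\sigma^2=0.16$, $\delta^2=0.25$ and $|X|^2=n\sigma^2$, with Gaussian noise and betas of mean $1$ and standard deviation $0.5$. Then $\omega=1/24$, $\lambda=1/23$ and $V_*=1.25$.

Without side information $\mathcal V_2\approx1.585$. The best distribution-free value of $E[p\mathcal T^2]$ is therefore about $0.335$, and GPS attains it. With rank order information the best value is about $0.052$, and MAPS attains it.

### 4.2 Unequal specific variances

The ratio $\mathcal V_2/\mathcal V_\infty$ is unbounded for every fixed $n\ge2$ and $\omega$. Take $k=1$, no side information, Gaussian noise, and $\theta$ uniform on $[1,2]$. Independently, let $\delta^2$ equal $\epsilon$ or $1$ with equal probability.

The only feasible affine function is $f_*(y)$, with $f_*$ as in Section 3. Hence $\mathcal V_2\ge E\delta^2\ge1/2$.

Now put $g=f_*(y)\exp(-s/\epsilon)$, $f=mg+2s\,\partial_sg$ and $v=yf-s\,\partial_yg$. Integration by parts shows that $\theta f-v$ has Gaussian mean zero for all $(\theta,\delta)$. Also
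$$E[f\mid\zeta]=m\,f_*(\theta)\,(1+2\delta^2/\epsilon)^{-m/2-1}.$$
So $E[\theta f]=0$, and $Ef$ stays away from zero as $\epsilon\to0$.

The assets with $\delta^2=\epsilon$ contribute $O(\epsilon)$ to $Q_P(f,v)$. The others contribute $o(1)$, by dominated convergence. By Proposition 5.3 and Lemma 5.4 below, $(f,v)/Ef$ is a limit of admissible Stein pairs. Thus $\mathcal V_\infty\to0$, and the portfolio (5) can beat GPS by any given factor.

## 5 Proofs of the Main Theorems

We often use the following consequence of A2, A3 and the Marcinkiewicz–Zygmund inequality. Let $P_p\to P$, and let $\psi$ be a polynomial in $(\theta,\delta,z)$ with coefficients continuous in $a$. Then $E_{P_p}\psi\to E_P\psi$, and $\sqrt p(\bar\psi-E_{P_p}\psi)$ has bounded moments of every order. In particular, $\bar\psi$ leaves a fixed neighborhood of $E_P\psi$ with probability $O(p^{-3})$.

### 5.1 Three propositions

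The first proposition computes limiting risks. For rank $k$ projections $\Pi'$ near $\Pi$, choose an orthogonal matrix $\Gamma(\Pi')$ that maps the range of $\Pi'$ onto $\mathcal X$. Choose it smoothly, with $\Gamma(\Pi)=I$, and put $\hat\Gamma=\Gamma(\hat\Pi)$.

**Proposition 5.1.** *Let $P_p\to P$ in $\mathcal M_j$, and let $\mathcal E$ be a finite-dimensional space of Stein pairs of order $j$. Suppose a rule has $|w|\le1$ and, outside events of probability $O(p^{-3})$,*
$$w_i=\hat f(a_i,\hat\Gamma r_i)/p,\qquad \big|\overline{\hat v(a,\hat\Gamma r)}\big|\le C/p,$$
*with $(\hat f,\hat v)$ in a fixed bounded subset of $\mathcal E$. Suppose $(\hat f,\hat v)$ converges in probability to a nonrandom pair $(f,v)$.*

*Then $Ef=1$, $E[\theta f]=0$, and $\limsup_p\mathcal R_p(w,P_p)$ has a finite bound that does not depend on the sequence $P_p$. If $(f,v)$ is admissible at $P$, then $\mathcal R_p(w,P_p)\to Q_P(f,v)$ and*
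$$p\,w^T\Sigma w\Rightarrow E[\delta^2f^2]+|G|_W^2,\qquad G\sim N(0,E[ee^T]).$$

The second is an information inequality. Identify $\mathcal X$ with $\mathbb R^k$, and let $P_0$ be a law of $(\zeta,r)$ satisfying A2. Let $\mathcal L$ be a linear space of bounded, centered functions of $(\zeta,r)$. Suppose that each $\ell\in\mathcal L^k$ comes with probability densities
$$L_h=1+h^T\ell+O(|h|^2)$$
relative to $P_0$, defined for small $h\in\mathbb R^k$ and polynomial in $h$ with bounded coefficients. Write $E_h$ for expectation under $L_hP_0$.

The square integrable pairs $(f,v)$ of functions of $(a,r)$ form a Hilbert space with squared norm $Q_{P_0}$. This norm is equivalent to the usual $L^2$ norm. Let $\mathcal C$ be the closed affine subset defined by
$$E_0f=1,\qquad E_0[\theta f]=0,\qquad E_0[\ell\,(\theta f-v)]=0\quad(\ell\in\mathcal L).$$

**Proposition 5.2.** *Suppose $\mathcal C$ is nonempty, and put $V_0=\min_{\mathcal C}Q_{P_0}$. For every $\eta>0$ there is $\ell\in\mathcal L^k$ such that every rule satisfies*
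$$\liminf_p\ \sup_{|h|\le p^{-1/4}}E_h[p\,w^T\Sigma w]\ge V_0-\eta,$$
*where the loss is given by (1).*

The third shows that polynomials suffice under Gaussian noise.

**Proposition 5.3.** *Let $P_0$ be Gaussian, and let $(f,v)\in L^2(P_0)$ depend only on $(a,y,s)$. Suppose that, for almost every $a$ and almost every $(\theta,\delta)$ in some nonempty open subset of $\mathcal X\times(0,\infty)$, $f$ and $v$ are integrable under $N(\theta,\delta^2I)$ and $\theta f-v$ has mean zero. Then $(f,v)$ is a limit in $L^2(P_0)$ of pairs $(f',Df')$ with $f'\in\mathcal F_\infty$.*

We also need to repair small violations of (2).

**Lemma 5.4.** *If a Stein pair violates (2) by at most $\eta$, it can be made admissible by adding a Stein pair of order two with constant coefficients of size $O(\eta)$. The implied constant is uniform over laws that are close to $P$, have the same $\mathcal X$, and obey common bounds in A2 and A3.*

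*Proof.* Since $\operatorname{Cov}(\theta)$ has rank $k$, the map $f'\mapsto(Ef',E[\theta f'])$ is a bijection from affine functions of $y\in\mathcal X$ onto $\mathbb R\times\mathcal X$. Adding $(f',Df')$ repairs the first two conditions.

Next add $(0,C(y,u))$, with $C:\mathcal X\times\mathcal X^\perp\to\mathcal X$ bilinear. This is a Stein pair because it is odd in $u$. It changes the third expression in (2) by $-E\,C(\theta,B\theta)$. That can be any $\mathcal X$-valued linear function of $B$, since $E[\theta\theta^T]$ is invertible on $\mathcal X$. ∎

In particular, admissible pairs exist and $\mathcal V_j(P)<\infty$.

### 5.2 Proof of Theorem 2.1

**Step 1: the upper bound.** Let $(f,v)$ be admissible. Add $(f',Df')$, with $f'$ affine in $y$, so that the averages of the two components at the points $(a_i,\hat\Gamma r_i)$ are $1$ and $0$. This is a square linear system. Its matrix converges to that of the bijection in Lemma 5.4, and its right side converges to zero. Proposition 5.1 shows that the resulting rule has local risk $Q_P(f,v)$. Hence $\inf_w\mathcal R^j(w,P)\le\mathcal V_j(P)$.

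**Step 2: a family of alternatives.** Let $P'$ have the type distribution of $P$ and Gaussian noise. Let $P''$ be Gaussian, with $a$ distributed as under $P$, and with $(\theta,\delta)$ independent of $a$ and uniform on
$$U=\{\theta\in\mathcal X:|\theta|\le K\}\times[2K,3K].$$
For small $\epsilon>0$ put $P_0=(1-2\epsilon)P+\epsilon P'+\epsilon P''\in\mathcal M_j$. Its conditional density $\rho(r\mid\zeta)$ is at least $\epsilon$ times the $N(\theta,\delta^2I)$ density, so it is bounded below on compact sets of $r$.

If $j<\infty$, choose $\chi_\alpha\in C_c^\infty(\mathbb R^n)$, for $|\alpha|\le j$, dual to the monomials $r^\alpha$ of degree at most $j$ under Lebesgue measure. Let $\mathcal L$ be spanned by the following bounded, centered functions, using only the first kind when $j=\infty$:

1. bounded centered functions of $\zeta$;
2. $\psi(\zeta)\,\partial^\alpha\chi(r)/\rho(r\mid\zeta)$, with $\psi$ bounded, $\chi\in C_c^\infty$ and $|\alpha|=j+1$;
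3. $\ell_B=\sum_{|\alpha|\le j}E_0[\partial_{B\theta}r^\alpha\mid\zeta]\,\chi_\alpha(r)/\rho(r\mid\zeta)$, with $B:\mathcal X\to\mathcal X^\perp$ linear.

Given $\zeta$, functions of the second kind are orthogonal to every polynomial $e$ in $r$ of degree at most $j$. For such $e$ we also have
$$E_0[\ell_B\,e\mid\zeta]=E_0[\partial_{B\theta}e\mid\zeta]. \tag{8}$$

For $\ell\in\mathcal L^k$ write $h^T\ell=\ell_h^{(1)}+\ell_h^{(2)}+\ell_{B_h}$, with each part linear in $h$. Define
$$L_h=(1+\ell_h^{(1)})\Big(1+\ell_h^{(2)}+\sum_{|\alpha|\le j}E_0\big[(r+B_h\theta)^\alpha-r^\alpha\mid\zeta\big]\frac{\chi_\alpha(r)}{\rho(r\mid\zeta)}\Big).$$
For $j=\infty$ keep only the first factor, so that the law remains Gaussian.

Under $L_hP_0$, the conditional moments of $r$ up to order $j$ are those of $r+B_h\theta$ under $P_0$. This defines a member of $\mathcal M_j$ with signal $\theta+B_h\theta$. Using that signal in place of $\theta$ changes (1) by a factor $1+O(|h|)$, so Proposition 5.2 applies to these laws.

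By (8), every Stein pair admissible at $P_0$ lies in $\mathcal C$. By Lemma 5.4, $\mathcal C$ is nonempty and $V_0$ is bounded as $\epsilon\to0$.

**Step 3: the minimizer.** Let $(f,v)$ minimize $Q_{P_0}$ on $\mathcal C$, and put $e=\theta f-v$. Adding a constant to $v$ preserves $\mathcal C$, so $E_0e=0$. Orthogonality to functions of the first kind then gives $E_0[e\mid\zeta]=0$. Only $P''$ charges $\{\delta\ge2K\}$, and therefore
$$e\text{ has mean zero under }N(\theta,\delta^2I)\text{ for a.e. }a\text{ and a.e. }(\theta,\delta)\in U. \tag{9}$$
From the definition of $P_0$,
$$Q_P(f,v)\le\frac{V_0}{1-2\epsilon},\qquad (E_{P'}+E_{P''})\big[f^2+|v|^2\big]=O(1/\epsilon). \tag{10}$$
By (10) and Cauchy–Schwarz, the first two conditions in (2) hold under $P$ up to $O(\sqrt\epsilon)$.

**Step 4: the case $j<\infty$.** Use functions of the second kind, with $\chi$ in a countable dense family. For almost every $(a,\theta)$ under $P''$ we obtain
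$$\theta\int f\,\partial^\alpha\chi\,dr=\int v\,\partial^\alpha\chi\,dr\qquad(|\alpha|=j+1).$$
Since $\theta$ ranges over a ball, both integrals vanish. Hence $f$ and $v$ agree Lebesgue almost everywhere with polynomials in $r$ of degree at most $j$. They also do so $P_0$-almost everywhere, because the noise has a density.

Under $P''$, $r$ is independent of $a$ and has a positive density. By (10), the coefficients therefore have $L^2$ norm $O(\epsilon^{-1/2})$ as functions of $a$.

The Gaussian mean in (9) is a polynomial in $(\theta,\delta^2)$, so it vanishes identically. As noted in Section 6.1, the spherical averages of $e$ then vanish. Thus, for almost every $a$, the coefficient vector lies in the finite-dimensional space of constant-coefficient Stein pairs.

By (8), the third condition in (2) holds under $P_0$. By the coefficient bound it holds under $P$ up to $O(\sqrt\epsilon)$. Approximate the coefficient vector in $L^2$ by continuous functions with values in the same space. By A3, the cost and the three constraints converge.

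**Step 5: the case $j=\infty$.** The law $P_0$ and the set $\mathcal C$ are invariant under orthogonal transformations of $u$. The minimizer is unique, so it depends only on $(a,y,s)$. By (9) and Proposition 5.3, it is a limit in $L^2(P_0)$ of pairs $(f',Df')$. These satisfy the third condition in (2) at $P$, by Lemma 2.2.

**Step 6: conclusion.** In both cases Lemma 5.4 and (10) give
$$\mathcal V_j(P)^{1/2}\le\big(V_0/(1-2\epsilon)\big)^{1/2}+O(\sqrt\epsilon).$$
Fix a rule. Apply Proposition 5.2 with $\epsilon=\eta=1/l$, and let $l$ increase sufficiently slowly with $p$. We can arrange that $L_h\to1$ uniformly and $B_h\to0$ at the selected values of $h$. The resulting laws satisfy $P_p\to P$ and $\liminf_p\mathcal R_p(w,P_p)\ge\mathcal V_j(P)$. ∎

### 5.3 Proof of Theorem 2.3

(a) The data of (5) are continuous functions of finitely many sample moments near their limits. The constraint map takes values in $\mathbb R\times\operatorname{range}\hat\Pi$, which has dimension $k+1$. In the limit it is onto, by Lemma 2.2(a) and the proof of Lemma 5.4. Its rank is therefore locally constant. The objective is uniformly positive definite, so $\hat c$ is continuous in those moments. Thus $\hat c$ is bounded outside events of probability $O(p^{-3})$ and converges to a vector $c_N(P)$.

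Put $\hat f(a,y,s)=f_{\hat c}(a,\hat\Gamma^Ty,s)$ and $\hat v=D\hat f$, where $D$ now uses $\Pi$. Since $\hat\Gamma\hat\Pi=\Pi\hat\Gamma$, the constraints of (5) give the hypotheses of Proposition 5.1. This proves (a).

(b) At a Gaussian $P$, $\hat A$ converges to the matrix of $c\mapsto Q_P(f_c)$. So $c_N$ attains
$$\mathcal V_{j,N}(P)=\min\{Q_P(f_c)+|c|^2/N:\ Ef_c=1,\ E[\theta f_c]=0\}.$$
By Lemma 2.2(b) and Proposition 5.1, the local risk is $Q_P(f_{c_N})$, which lies between $\mathcal V_j$ and $\mathcal V_{j,N}$. The Weierstrass theorem and an affine correction show that $\mathcal V_{j,N}\downarrow\mathcal V_j$. Finally $p\hat V^2\to Q_P(f_{c_N})$, which is the mean of the limit law in Proposition 5.1.

(c) Let $\mathcal K_N$ be the Gaussian laws that satisfy A2 with $K=N$ and for which the $k$th eigenvalue of $\operatorname{Cov}(\theta)$ is at least $1/N$. This set is compact, and $\mathcal V_{j,N}$ is continuous by the argument in (a). The convergence in (b) holds along every convergent sequence. Hence there are strictly increasing integers $p_N$ such that
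$$\mathcal R_p(\hat w_N,P')\le\mathcal V_{j,N}(P')+1/N\qquad(p\ge p_N,\ P'\in\mathcal K_N).$$
Let $N_p=\max\{N:p_N\le p\}$ for large $p$. If $P_p\to P$ are Gaussian, then eventually $P_p\in\mathcal K_{N_p}$. For each fixed $N$, monotonicity gives
$$\limsup_p\mathcal R_p(\hat w_{N_p},P_p)\le\lim_p\mathcal V_{j,N}(P_p)=\mathcal V_{j,N}(P).$$
Now let $N\to\infty$.

(d) Let $\|\cdot\|^2$ be the form (3) computed with $W_0$, and pass to the Hilbert completion. Then $Q_P(f)=\langle f,Af\rangle$ for an operator with $t_1\le A\le t_2$. The functions $f_{c_N}$ converge to the point $f_0$ of least norm in the closed feasible set. Every feasible $f$ satisfies
$$\|f_0\|^4=\langle f_0,f\rangle^2\le\langle f_0,A^{-1}f_0\rangle\,Q_P(f).$$
Hence
$$\frac{Q_P(f_0)}{Q_P(f)}\le\frac{\langle f_0,Af_0\rangle\langle f_0,A^{-1}f_0\rangle}{\|f_0\|^4}\le\frac{(t_1+t_2)^2}{4t_1t_2},$$
where the last step is the Kantorovich inequality. ∎

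### 5.4 Proof of Theorem 2.4

With finitely many anchors, the MAPS weights come from an element of $\mathcal F_2$ whose coefficients are continuous in the sample moments and in $\hat\epsilon$. Its slope in $y$ is $-\hat\gamma\hat\kappa$, so (6) says that $\overline{Df}=O(1/p)$. Rotating as in Section 5.3, we may apply Proposition 5.1. At a spherical law, the local risk is therefore $Q_P(f)$ for the limiting function $f$, which is feasible in (4).

(a) When $a$ is constant, exactly one affine function is feasible. It is both the limit of GPS and the minimizer in (4).

(b) Suppose $f$ does not depend on $s$, and write $f_y=\partial_yf$. Then
$$e=-\big((y-\theta)f-\delta^2f_y\big)+f_y\,(s/m-\delta^2).$$
The two terms are uncorrelated. By Gaussian integration by parts, the first has second moment $\delta^2Ef^2+\delta^4Ef_y^2$. The second has second moment $(2\delta^4/m)Ef_y^2$. Hence
$$Q_P(f)=(1+\omega)\delta^2\,E\big[f^2+\lambda\delta^2f_y^2\big]. \tag{11}$$

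For $f=c_a+c_a'(y-\mu_a)$ we must therefore minimize $E[c_a^2+c_a'^2(d_a+(1+\lambda)\delta^2)]$, subject to $Ec_a=1$ and $E[c_a\mu_a+c_a'd_a]=0$. The unique solution is
$$c_a=1-\frac\mu H(\mu_a-\mu),\qquad c_a'=-\frac\mu H\cdot\frac{d_a}{d_a+(1+\lambda)\delta^2},$$
with value $1+\mu^2/H$. The limit of MAPS has $c_a=1-\mu(\mu_a-\mu)/H_L$ and $c_a'=-\mu\kappa/H_L$. Substitution in (11) gives its risk.

The risks agree exactly when the coefficients do. Equal slopes force $d_a=d$ for every sector. If $\mu_a$ is not constant, equal intercepts force $H=H_L$. Equal slopes then force $d=0$, since $\lambda>0$. Conversely, the coefficients agree in each of the two stated cases.

(c) Suppose the feasible affine $f$ minimized $Q_P$ over the feasible elements of $\mathcal F_\infty$. By (11), there would be multipliers $\gamma_0,\gamma_1$ such that
$$E[f\psi+\lambda\delta^2f_y\psi']=\gamma_0E\psi+\gamma_1E[y\psi-\delta^2\psi']$$
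for all polynomials $\psi(y)$. This has the form $E[(A_0+A_1y)\psi]=A_2E\psi'$, with $A_1=f_y-\gamma_1$ and $A_2=-\delta^2(\lambda f_y+\gamma_1)$.

Since $f_y=-\mu/\operatorname{Var}\theta\ne0$, the numbers $A_1$ and $A_2$ are not both zero. Taking $\psi=1$ and $\psi=y-\mu$ gives $A_0=-A_1\mu$ and $A_2=A_1\operatorname{Var}y$. Thus $E[(y-\mu)\psi]=\operatorname{Var}(y)E\psi'$ for all polynomials. So $y$ has normal moments and is normal. Dividing characteristic functions shows that $\theta$ is normal, which contradicts A2. ∎

## 6 Supplemental Proofs

### 6.1 Proof of Lemma 2.2

The average of a polynomial in $z$ over a sphere about the origin has the form $\sum_lc_l|z|^{2l}$. Under $N(0,\delta^2I)$, $E|z|^{2l}$ is a positive multiple of $\delta^{2l}$. Hence all spherical averages vanish if and only if all Gaussian means vanish.

(a) Under Gaussian noise, $y\sim N(\theta,\delta^2\Pi)$ and $s\sim\delta^2\chi_m^2$ are independent given $\zeta$. The identity $Es^{l+1}=\delta^2(m+2l)Es^l$ gives the claim about $T$. Stein's identity then gives
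$$E[(y-\theta)f\mid\zeta]=\delta^2\,\Pi E[\nabla_yf\mid\zeta]=E[\Pi\nabla_yTf\mid\zeta].$$
So $\theta f-Df$ has Gaussian mean zero, and its degree in $r$ is at most $j$.

(b) For these pairs $\partial_{B\theta}e$ is odd in $u$, so it has mean zero at a spherical law.

Conversely, average an admissible pair over the orthogonal transformations of $u$. The result is admissible, is polynomial in $(y,s)$, and has no larger cost. On polynomials in $(y,s)\in\mathcal X\times\mathbb R$, the Gaussian mean sends $y^\alpha s^l$ to a positive multiple of $\theta^\alpha\delta^{2l}$ plus terms of lower degree in $\theta$. This map is injective. It follows that $v=Df$ and that $D$ is injective. Since $D$ raises the degree of a homogeneous polynomial by one, $\deg v\le j$ implies $\deg f\le j-1$. ∎

### 6.2 Proof of Proposition 5.1

The projection $\Pi_p$ belonging to $P_p$ is the leading rank $k$ eigenprojection of
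$$E_{P_p}[rr^T]=E_{P_p}[\theta\theta^T]+E_{P_p}[\delta^2]\,I .$$
These matrices converge, and the limit has a gap after its $k$th eigenvalue. So $\Gamma_p=\Gamma(\Pi_p)\to I$.

For $c=(f',v')\in\mathcal E$ and orthogonal $\Gamma$, put
$$e(c,\Gamma)=\Gamma\theta\,f'(a,\Gamma r)-v'(a,\Gamma r),\qquad M_p(c,\Gamma)=E_{P_p}\,e(c,\Gamma).$$
Under $P_p$ we have $\Gamma_p\theta\in\mathcal X$, so A4 gives $M_p(c,\Gamma_p)=0$ for every $c$.

The functions $e(c,\Gamma)$, $f'(a,\Gamma r)$, $\delta^2f'(a,\Gamma r)^2$ and $rr^T$ are polynomials in $(c,\Gamma)$ with finitely many random coefficients. Let $\Delta_p$ be the largest deviation of the sample average of one of these coefficients from its mean. Then $\sqrt p\Delta_p$ has bounded moments of all orders. Enlarge the exceptional event so that $\Delta_p$ is small outside it. There $|\hat\Gamma-\Gamma_p|=O(\Delta_p)$.

The exceptional event contributes $O(1/p)$ to the risk, since $|w|\le1$ implies $p\,w^T\Sigma w=O(p^2)$. Outside it, with $\hat c=(\hat f,\hat v)$,
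$$\hat\Gamma\sum_iw_i\theta_i=\big\{\overline{e(\hat c,\hat\Gamma)}-M_p(\hat c,\hat\Gamma)\big\}+\big\{M_p(\hat c,\hat\Gamma)-M_p(\hat c,\Gamma_p)\big\}+O(1/p). \tag{12}$$
Both braces are $O(\Delta_p)$. The specific risk $p\sum_i\delta_i^2w_i^2$ is bounded there and tends to $E[\delta^2f^2]$.

The loss is therefore uniformly integrable, and its limiting mean is bounded in terms of moments of $P$. Passing to the limit in $\sum_iw_i=1$ and in (12) gives $Ef=1$ and $E[\theta f]=0$.

Now suppose that $c=(f,v)$ is admissible. The polynomials $M_p$ converge coefficientwise to a limit $M$. We claim that $M(c,\cdot)$ has zero derivative at $I$ on the orthogonal group.

The function vanishes on the subgroup that preserves $\mathcal X$. The remaining tangent directions are skew matrices $A$ with $A\mathcal X\subset\mathcal X^\perp$. By A4 we may replace $\Gamma r$ by $\Gamma\theta+z$ in the definition of $M$. The derivative along $A$ is then
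$$A\,E[\theta f]+E[\partial_{A\theta}e]=0,$$
which proves the claim.

By the mean value theorem, the second brace in (12) is $o_P(p^{-1/2})$. The first equals $\overline{e(c,I)}-M_p(c,I)+o_P(p^{-1/2})$. Lyapunov's central limit theorem gives $\sqrt p\sum_iw_i\theta_i\Rightarrow G$. Uniform integrability gives convergence of the risk. ∎

### 6.3 Proof of Proposition 5.2

Let $c_*$ be the minimizer in $\mathcal C$. It is orthogonal to the common kernel of the constraint functionals, so it lies in the closed span of their Riesz representers. Choose $\tilde c=(\tilde f,\tilde v)$ in the span itself, with $\|\tilde c-c_*\|^2\le\eta$. Then, for some $\gamma_0\in\mathbb R$, $\gamma\in\mathbb R^k$ and $\ell\in\mathcal L^k$,
$$\langle\tilde c,(f,v)\rangle=\gamma_0E_0f+\gamma^TE_0[\theta f]+E_0[\ell^T(\theta f-v)]\quad\text{for all }(f,v). \tag{13}$$
Taking $(f,v)=c_*$ gives $\gamma_0=\langle\tilde c,c_*\rangle$. Hence
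$$2\gamma_0-\|\tilde c\|^2=V_0-\|\tilde c-c_*\|^2\ge V_0-\eta. \tag{14}$$

Write $o=(a,r)$ for the observation, and put $\kappa=W(\theta\tilde f-\tilde v)-\ell$. Here $W$ denotes the matrix of the loss restricted to $\mathcal X\cong\mathbb R^k$. Varying $v$ and $f$ separately in (13) gives
$$E_0[\kappa\mid o]=0,\qquad E_0[\delta^2\tilde f+\theta^T(\kappa-\gamma)\mid o]=\gamma_0 .$$
For small $h$ put $\ell_h=\nabla_h\log L_h$ and $\kappa_h=\kappa-E_h[\kappa\mid o]$. Define a function $f_h$ of $o$ by
$$E_h[\delta^2f_h+\theta^T(\kappa_h-\gamma)\mid o]=\gamma_0. \tag{15}$$
As $h\to0$, $L_h\to1$ uniformly. Therefore $(\ell_h,\kappa_h,f_h)\to(\ell,\kappa,\tilde f)$ in $L^2(P_0)$.

Draw $h$ from the prior (7), and then draw the $p$ assets from $L_hP_0$. Let $E$ denote the joint expectation. We may assume that the Bayes risk is finite. Put $x_i=pw_i$ and
$$S=\frac1{\sqrt p}\sum_ix_i\theta_i,\qquad \Lambda=\nabla\log\pi_p(h)+\sum_i\ell_{h,i},\qquad Y=\frac1{\sqrt p}\Big(\Lambda+\sum_i\kappa_{h,i}-\gamma\Big).$$

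The vector $\Lambda$ is the gradient in $h$ of the logarithm of the joint density. It therefore has mean zero given all the $(\zeta_i,r_i)$, and $E[S^T\Lambda]=0$.

Given $h$ and all the observations, the assets are independent, the $x_i$ are fixed, and the $\kappa_{h,i}$ are centered. So only diagonal terms contribute to $E[S^T\sum_i\kappa_{h,i}]$. By (15) and $\bar x=1$,
$$E\big[\overline{\delta^2xf_h}+S^TY\big]=E\,\overline{x\big(\delta^2f_h+\theta^T(\kappa_h-\gamma)\big)}=\gamma_0 .$$
This identity holds for every rule. Completing squares gives
$$E\big[\overline{\delta^2x^2}+|S|_W^2\big]\ge2\gamma_0-E[\delta^2f_h^2]-E|Y|_{W^{-1}}^2 .$$

Given $h$, the vectors $\ell_{h,i}+\kappa_{h,i}$ are independent and centered. The prior has Fisher information $O(\sqrt p)$. Thus
$$E|Y|^2_{W^{-1}}=E|\ell_h+\kappa_h|^2_{W^{-1}}+O(p^{-1/2})\to E_0|\theta\tilde f-\tilde v|_W^2 .$$
The Bayes risk is at least $2\gamma_0-\|\tilde c\|^2-o(1)$, and (14) finishes the proof. ∎

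### 6.4 Proof of Proposition 5.3

It suffices to approximate for almost every fixed $a$. Indeed, an element of $L^2(P_0)$ orthogonal to all the pairs $(f',Df')$ is, for almost every $a$, conditionally orthogonal to the countably many monomial pairs. The result for fixed $a$ then makes it orthogonal to $(f,v)$.

Fix $a$, and let $\nu$ be the conditional law of $(y,s)\in\mathbb R^k\times(0,\infty)$. Its density is $s^{m/2-1}$ times a positive continuous function that decreases in $s$. It has an exponential moment. Norms below are in $L^2(\nu)$.

**Step 1: the pair has a potential.** Put $t=|y|^2+s$. Regard $F=s^{m/2-1}f$ and $V=s^{m/2-1}v$ as functions of $(y,t)\in\mathbb R^{k+1}$, equal to zero for $t\le|y|^2$. With $b=\theta/\delta^2$ and $c=1/(2\delta^2)$, the hypothesis reads
$$\int(bF-2cV)\exp(b^Ty-ct)\,dy\,dt=0 .$$
The domain of absolute convergence is convex, and the transforms are continuous in its interior. So the identity holds on an open set of $(b,c)$. Uniqueness of Laplace transforms gives $\nabla_yF+2\partial_tV=0$ in the sense of distributions.

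Let $\Phi(y,t)=\frac12\int_{-\infty}^tF(y,t')\,dt'$. The distribution $\nabla_y\Phi+V$ is independent of $t$ and vanishes for $t<0$. Hence, in the coordinates $(y,t)$,
$$(f,v)=s^{1-m/2}\,(2\partial_t\Phi,\,-\nabla_y\Phi). \tag{16}$$

**Step 2: a Hardy inequality.** Put
$$g=s^{-m/2}\Phi=\tfrac12\int_0^1\tau^{m/2-1}f(y,\tau s)\,d\tau .$$
The form of the density of $\nu$ gives $\|f(y,\tau s)\|\le\tau^{-m/4}\|f\|$. By Minkowski's inequality, $\|g\|\le(2/m)\|f\|$. In particular, $\Phi$ lies in $H^1_{\rm loc}$ of the region $s>0$.

**Step 3: reduction to smooth, compactly supported potentials.** Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Replacing $\Phi$ by $\chi(t/l)\Phi$ in (16) gives the pair
$$\big(\chi(t/l)f+2(s/l)\chi'(t/l)\,g,\ \ \chi(t/l)\,v\big).$$
Since $s\le t$ and $g\in L^2(\nu)$, this converges to $(f,v)$ as $l\to\infty$. We may therefore assume that $\Phi$ has bounded support.

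Next multiply $\Phi$ by $\psi(s)=1-\chi(ls)$. The pair becomes
$$(\psi f+2s\psi'g,\ \ \psi v+2ys\psi'g).$$
The function $s\psi'$ is uniformly bounded and supported in $s\le2/l$, so this pair also converges. Now $\Phi$ has compact support in $s>0$. By mollification we may assume that $g$ is smooth and compactly supported.

**Step 4: polynomial approximation.** In the coordinates $(y,s)$, formula (16) is
$$f=mg+2s\,\partial_sg,\qquad v=yf-s\nabla_yg .$$
If $g$ is a polynomial, then $Tf=sg$ and $v=Df$. It is therefore enough to approximate $(g,\nabla g)$ by the corresponding pairs for polynomials in $L^2(\nu')$, where $\nu'=(1+|y|^2)(1+s^2)\nu$.

We use a classical duality argument. Let $(\psi_0,\psi_1)\in L^2(\nu')$ be orthogonal to all those polynomial pairs. Since $\nu'$ has an exponential moment, the distribution $\psi_0\nu'-\operatorname{div}(\psi_1\nu')$ has a real analytic Fourier transform. All derivatives of this transform vanish at the origin, so the distribution is zero. It then annihilates $g$, which means that $(\psi_0,\psi_1)$ is orthogonal to $(g,\nabla g)$. ∎
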